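# Lower Bounds on the Width of Semigroup Kernels for Decomposable Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Cuturi and Vert compare two finite sets of points through the entropy of the maximum likelihood density of their merger. The width $\beta$ of their kernel should be small to avoid diagonal dominance. We ask how small it can be when the densities form a Gaussian graphical model on a connected chordal graph with $n$ vertices, $u$ of which are adjacent to all the others. We prove that the kernel can be positive definite only if $2\beta\ge n-1$ or $2\beta$ is an integer at least $n-u$. For complex Gaussian models this condition is also sufficient, which extends Gindikin's theorem on powers of the Hermitian determinant to every chordal graph. For real models we prove sufficiency on a class of graphs containing all trees, and up to a factor of two in general.

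## 1 Introduction

Consider objects described by finite sets of points in $\mathbb F^n$, with $\mathbb F=\mathbb R$ or $\mathbb C$, such as images described by their patches. Identify each set with its empirical probability measure $\mu$, and let $p_\mu$ be its maximum likelihood (ML) density in a given exponential family. Writing $h$ for the entropy, Cuturi and Vert [1, Eq. (2)] proposed the kernel

$$k_\beta(\mu,\mu')=\exp\Big(-2\beta\Big(h(p_{\mu''})-\frac{h(p_\mu)+h(p_{\mu'})}2\Big)\Big),\qquad \mu''=\frac{\mu+\mu'}2 .\tag{1}$$

It is the Laplace approximation of a positive definite (p.d.) kernel. They point out that $\beta$ must be large for this approximation to preserve positive definiteness, and small for the Gram matrices to be useful.

For the family of all Gaussian laws this tradeoff is understood. The kernel is then a power of the inverse generalized variance kernel of [2], and it is p.d. exactly when $2\beta$ is an integer or $2\beta\ge n-1$. This follows from Gindikin's theorem [3], see [4] and [5, Theorem 1.3]. When $n$ is large it is natural to use a sparse graphical model instead. Bach [6] considered the resulting kernel on covariance matrices for real decomposable models and $\beta=1$, and observed that it is not always p.d. The theory of homogeneous cones [3, 7] determines the admissible widths for chordal graphs with no induced path on four vertices, which excludes even a Markov chain on four variables. For other chordal graphs, the Wishart integrals of [8, 9, 10] give p.d. products of clique and separator determinants, but their exponents are shifted from those required by (1).

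We treat here all connected chordal graphs. Call a vertex *universal* if it is adjacent to all the others. If $G$ has $n$ vertices, $u$ of them universal, set

$$S(G)=\{d>0:\ d\ge n-1,\ \text{ or } d \text{ is an integer and } d\ge n-u\}.$$

We show that $2\beta\in S(G)$ is necessary for positive definiteness over both fields, and sufficient over $\mathbb C$. Thus $\beta=1/2$ is admissible for the full model in every dimension, whereas a Markov chain requires $\beta\ge(n-1)/2$. Over $\mathbb R$ we prove sufficiency for graphs built from forests by disjoint unions and additions of universal vertices. For the remaining real models we only prove that $\beta\in S(G)$ suffices.

We begin with a direct construction for trees (Section 2). The lower bound is then derived from the sign of a single moment (Section 3), and a representation that attains it is built by eliminating vertices one at a time (Section 4). We end with some consequences for specific kernels (Section 5).

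## 2 The tree kernel

We use some standard facts on a chordal graph $G$ [11]. Its vertices can be numbered $1,\dots,n$ so that each set $N_v$ of neighbours $w>v$ of $v$ is a clique, and any prescribed clique can be placed last. If $G$ is connected then $N_v\ne\emptyset$ for $v<n$. Let $\Omega$ be the cone of positive definite Hermitian $n\times n$ matrices over $\mathbb F$. For $x\in\Omega$, with principal submatrices $x_A$, put

$$x_{v|A}=\frac{\det x_{A\cup\{v\}}}{\det x_A},\qquad D_G(x)=\prod_{v=1}^n x_{v|N_v}.$$

The model of $G$ consists of the Gaussian laws (circular if $\mathbb F=\mathbb C$) with arbitrary mean whose precision matrix vanishes on the non-edges. If $\mu$ has covariance $\Sigma_\mu\in\Omega$, the ML covariance has determinant $D_G(\Sigma_\mu)$. In particular $D_G$ does not depend on the numbering. Throughout, $d=2\beta$, while $\delta=\frac12$ for $\mathbb R$ and $\delta=1$ for $\mathbb C$. Then (1) reads

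$$k_\beta(\mu,\mu')=\left(\frac{\sqrt{D_G(\Sigma_\mu)D_G(\Sigma_{\mu'})}}{D_G(\Sigma_{\mu''})}\right)^{\delta d}.$$

(The Gaussian formulas displayed in [1] have twice this exponent. We keep the normalization of (1).)

Let $W_{\mathbb F}(G)$ be the set of $d>0$ for which this kernel is p.d. on finite sets with nonsingular covariance. A function $F$ on $\Omega$ is called p.d. if $F(x+y)$ is a p.d. kernel. This property is preserved by products, positive mixtures and pointwise limits.

**Lemma 1.** *Let $F=D_G^{-\delta d}$. The following are equivalent: (i) $d\in W_{\mathbb F}(G)$; (ii) $F$ is p.d.; (iii) $F(x)=\int e^{-\operatorname{tr}Kx}\,\nu(dK)$ for a positive measure $\nu$ on the positive semidefinite matrices.*

*Proof.* Every $x\in\Omega$ is the covariance of the centered set $\{\pm\sqrt n\,x^{1/2}e_i\}$, and $F$ is homogeneous, so (i) implies (ii).

Assume (ii). Schur complements increase with $x$, so for $x_0\in\Omega$ the function $s\mapsto F(x_0+s)$ is bounded and p.d. on the closed cone. It is therefore a positive mixture of bounded semicharacters $\chi$ [12, Theorem 4.2.8]. Since $\chi(s)=\chi(s/2)^2\in[0,1]$, the derivatives of $F$ in directions of the cone alternate in sign. By the Bernstein–Hausdorff–Widder–Choquet theorem [5, Theorem 2.2], such a function is the Laplace transform of a positive measure on the dual cone, which is (iii).

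Finally, if $z$ is the difference of the means of $\mu$ and $\mu'$, then $\Sigma_{\mu''}=\frac12(\Sigma_\mu+\Sigma_{\mu'})+\frac14zz^*$. Since $e^{-z^*Kz/4}$ is a Gaussian kernel in the means, (iii) implies (i). $\square$

Restricting $F$ to matrices $x_H\oplus I$ shows that $W_{\mathbb F}(G)\subset W_{\mathbb F}(H)$ for every induced subgraph $H$. As $D_G$ is multiplicative over connected components, $W_{\mathbb F}(G)$ is the intersection of the sets of these components.

**Proposition 1.** *If $G$ is a tree on $n$ vertices, then $W_{\mathbb R}(G)$ contains every positive $d\ge n-1$.*

With $\gamma=d/2$ and $r_{vw}^2=x_{vw}^2/(x_{vv}x_{ww})$, the function to be studied is

$$D_G(x)^{-\gamma}=\prod_v x_{vv}^{-\gamma}\prod_{\text{edges }vw}(1-r_{vw}^2)^{-\gamma}.$$

Each edge factor becomes p.d. after borrowing a total exponent $\gamma+\frac12$ from its endpoints. The vertices can pay for all the edges when $n\gamma\ge(n-1)(\gamma+\frac12)$, that is, when $d\ge n-1$.

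*Proof of Proposition 1.* Let $a,b\ge\frac12$ satisfy $a+b=\gamma+\frac12$. For $k\ge0$,

$$\ln\frac{\Gamma(k+\frac12)\Gamma(k+\gamma)}{\Gamma(k+a)\Gamma(k+b)}=\int_0^\infty e^{-(k+1/2)t}\,\frac{(1-e^{-(a-1/2)t})(1-e^{-(b-1/2)t})}{t(1-e^{-t})}\,dt,$$

since both sides have the same second derivative and vanish at infinity. The ratio of gamma functions is thus completely monotone in $k$, a result of [13]. By Bernstein's theorem there is a symmetric random variable $R\in[-1,1]$ with
$$\mathbb E R^{2k}=\frac{(\frac12)_k(\gamma)_k}{(a)_k(b)_k},$$
where $(a)_k$ is the rising factorial. Expanding in $x_{vw}$ and using $(2k)!=4^kk!(\frac12)_k$ gives

$$\iint_{s,t>0}\frac{s^{a-1}t^{b-1}}{\Gamma(a)\Gamma(b)}\,\mathbb E\,e^{-sx_{vv}-tx_{ww}-2R\sqrt{st}\,x_{vw}}\,ds\,dt=x_{vv}^{-a}x_{ww}^{-b}\sum_{k\ge0}\frac{(\gamma)_k}{k!}r_{vw}^{2k}.$$

Hence $x_{vv}^{-a}x_{ww}^{-b}(1-r_{vw}^2)^{-\gamma}$ is p.d.

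Root the tree and let $n_w$ be the size of the subtree rooted at $w$. On the edge from a parent $v$ to its child $w$, take $a=n_w/2$ and $b=\gamma+\frac12-n_w/2$. Both are at least $\frac12$, since $1\le n_w\le n-1$. A vertex $w$ other than the root receives the total exponent $b+(n_w-1)/2=\gamma$. The root receives $(n-1)/2\le\gamma$, and the remaining nonpositive power of its diagonal entry is p.d. $\square$

## 3 Anticommuting variables and a lower bound on the width

The threshold of Proposition 1 cannot be lowered, and the obstruction is present in every chordal graph.

**Theorem 1.** *For every connected chordal graph $G$ and for $\mathbb F=\mathbb R$ or $\mathbb C$, we have $W_{\mathbb F}(G)\subset S(G)$.*

Let $\det(-\partial)$ be the differential operator with constant coefficients that multiplies $e^{-\operatorname{tr}Kx}$ by $\det K$. By Lemma 1,

$$d\in W_{\mathbb F}(G)\quad\Longrightarrow\quad\det(-\partial)\,D_G^{-\delta d}\ge0\ \text{ on }\Omega.\tag{2}$$

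Testing the sign of a polynomial moment is the idea behind the elementary proofs of Gindikin's theorem [14, 15]. The difficulty here is to find a subgraph and a point at which the sign can be determined.

Take anticommuting generators $\psi_i,\bar\psi_i$, $1\le i\le n$. The products $\psi_i\bar\psi_j$ generate a commutative algebra, in which we give them degree one. Put

$$\omega(M)=\sum_{i,j}M_{ij}\psi_i\bar\psi_j,\qquad[y]=\omega(yy^*),\qquad\theta_i=[e_i],$$

and let $\int Z$ be the coefficient of $\theta_1\cdots\theta_n$ in $Z$. We have $[y]^2=0$ and $\int e^{\omega(M)}=\det M$, and $[y_1]\cdots[y_j]$ depends only on $y_1\wedge\dots\wedge y_j$. A matrix $L$ induces an algebra endomorphism $\omega(M)\mapsto\omega(LML^*)$, which multiplies $\int$ by $|\det L|^2$. Real powers of $1+\omega(M)$ are defined by the binomial series, which terminates. Inverses $x_A^{-1}$ are padded with zeros to size $n\times n$.

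**Lemma 2.** *For real exponents $a_A$ and $F(x)=\prod_A(\det x_A)^{-\delta a_A}$,*
$$\frac{\det(-\partial)F}{F}=\delta^n\int\prod_A\big(1+\omega(x_A^{-1})\big)^{a_A}.$$

*Proof.* Both sides are polynomials in the exponents, so we may assume that these are nonnegative integers. Take independent centered Gaussian vectors $g_i$ over $\mathbb F$, of which $a_A$ have covariance $\delta x_A^{-1}$, and put $K=\sum g_ig_i^*$. Then $F(x+y)/F(x)=\mathbb E e^{-\operatorname{tr}Ky}$ for small $y$. The left side is therefore
$$\mathbb E\det K=\mathbb E\int\prod_i(1+[g_i])=\int\prod_A\big(1+\delta\,\omega(x_A^{-1})\big)^{a_A},$$
and only terms of degree $n$ contribute. $\square$

The last computation is a form of the mixed characteristic polynomial identity of [16]. We apply it to matrices that approach rank one after rescaling.

Let $G$ be connected with $n\ge2$, and choose $v^+\in N_v$ for each $v<n$. Define real vectors by $Y_n=0$ and $Y_v=e_v+Y_{v^+}$. They are affinely independent. Hence the spaces $V_A=\operatorname{span}\{Y_w-Y_{w'}:w,w'\in A\}$ satisfy
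$$V_A\cap V_B=V_{A\cap B},\qquad\dim V_A=|A|-1\quad(A\neq\emptyset).$$
For $0\le v<n$ write $E_v=\operatorname{span}(e_{v+1},\dots,e_{n-1})=V_{\{v+1,\dots,n\}}$. For $1\le v<n$, let $\omega_v$ be the image under $\omega$ of the orthogonal projection onto $V_{N_v}\subset E_v$. Finally, let $Q$ be the coefficient of $\theta_1\cdots\theta_{n-1}$ in
$$Z=\prod_{v<n}\Big(1+\frac{d\,\theta_v}{1+\omega_v}\Big).$$

**Lemma 3.** *If $d\in W_{\mathbb F}(G)$, then $(d-n+1)\,Q\ge0$.*

*Proof.* For $T>0$, let $L$ be the invertible matrix with columns $X_v=Y_v+Te_n$, and let $x=L^*L$. Then $P_A=Lx_A^{-1}L^*$ is the orthogonal projection onto the span of $\{X_w:w\in A\}$. For $v<n$, the vector $e_v=X_v-X_{v^+}$ is orthogonal to every $X_w$ with $w>v$. Thus $P_{N_v\cup\{v\}}=P_{N_v}+e_ve_v^*$, which also holds for $v=n$. Now (2), Lemma 2 and $\theta_v^2=0$ give
$$\int\prod_{v=1}^n\Big(1+\frac{d\,\theta_v}{1+\omega(P_{N_v})}\Big)\ge0.$$
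For $v<n$ the range of $P_{N_v}$ is spanned by $V_{N_v}$ and $e_n+Y_{v^+}/T$, so $\omega(P_{N_v})\to\omega_v+\theta_n$ as $T\to\infty$. If $Z_j$ is the part of $Z$ of degree $j$, the integral therefore tends to
$$\int(1+d\theta_n)\sum_jZ_j\,(1+\theta_n)^{-j}=(d-n+1)\,Q.\qquad\square$$

**Lemma 4.** *Number $G$ so that a maximal clique comes last. Then $Q>0$ if $d>n-2$. The same holds if $d=n-2\ge1$ and $G$ has at most one universal vertex.*

*Proof.* Put $\Theta_v=\theta_{v+1}+\dots+\theta_{n-1}$ and $\eta_v=\Theta_v-\omega_v$. Then $\eta_v=\sum_{y\in B_v}[y]$, where $B_v$ is an orthonormal basis of the orthogonal complement of $V_{N_v}$ in $E_v$. Let $\pi_v$ denote the orthogonal projection onto $E_v$, and also the endomorphism it induces. Call an element *positive over $E_v$* if it is a nonnegative combination of products $[y_1]\cdots[y_j]$ with $y_i\in E_v$. For such an element $\Phi$ of degree $j$, let $q_v(\Phi)$ be the coefficient of $\theta_{v+1}\cdots\theta_{n-1}$ in
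$$\Phi\,(1+\Theta_v)^{-v-j}\prod_{v<w<n}\Big(1+\frac{d\,\theta_w}{1+\omega_w}\Big).$$
Thus $Q=q_0(1)$ and $q_{n-1}(1)=1$.

Let $\Phi=[y_1]\cdots[y_j]$ with $y_i\in E_{v-1}$. Without changing the wedge product, we may assume $y_2,\dots,y_j\in E_v$. Then $\Phi$ is the sum of $\pi_v\Phi$, of $\theta_v\Phi'$ with $\Phi'$ positive over $E_v$ of degree $j-1$ (zero if $j=0$), and of terms containing exactly one of $\psi_v,\bar\psi_v$. These last terms do not contribute to $q_{v-1}(\Phi)$, since the other factors involve $\psi_v,\bar\psi_v$ only through $\theta_v$. With $s=1+\Theta_v$ and $a=v-1+j$, we have
$$(1+\Theta_{v-1})^{-a}=s^{-a}-a\,\theta_vs^{-a-1},\qquad\frac1{1+\omega_v}=\sum_{i\ge0}\eta_v^i\,s^{-i-1}.$$
Extracting the coefficient of $\theta_v$ gives

$$q_{v-1}(\Phi)=q_v(\Phi')+(d-v+1-j)\,q_v(\pi_v\Phi)+d\sum_{i\ge1}q_v(\eta_v^i\,\pi_v\Phi).\tag{3}$$

If $\pi_v\Phi\ne0$, then $j\le\dim E_v=n-1-v$, so $d-v+1-j\ge d-n+2\ge0$. By downward induction, every $q_v$ is nonnegative on positive elements, and all terms of (3) are nonnegative. Taking $\Phi=1$ and keeping the middle term gives $Q\ge d(d-1)\cdots(d-n+2)$. This proves the first assertion.

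For the second, let $C=\{\ell+1,\dots,n\}$ be the last maximal clique. We have $\ell\ge1$ because $G$ is not complete. A vector of $E_\ell=V_C$ that is orthogonal to $B_1,\dots,B_\ell$ lies in $V_A$, where $A=C\cap N_1\cap\dots\cap N_\ell$. The vertices of $A$ are universal, so $|A|\le1$ and $V_A=0$. Consequently $\pi_\ell B_1,\dots,\pi_\ell B_\ell$ together span $E_\ell$. Moreover $B_\ell$ is a nonempty subset of $E_\ell$, since $\emptyset\ne N_\ell\subsetneq C$ by maximality of $C$. We can thus choose subsets $I_v\subset B_v$ for $v\le\ell$, with $I_\ell\ne\emptyset$, whose projections together form a basis of $E_\ell$. Set
$$\Phi_0=1,\qquad\Phi_v=\pi_v\prod_{w\le v}\ \prod_{y\in I_w}[y].$$
If $I_v\ne\emptyset$, the last sum in (3) gives $q_{v-1}(\Phi_{v-1})\ge d\,q_v(\Phi_v)$. If $I_v=\emptyset$, then $v<\ell$, and $\Phi_{v-1}$ has degree at most $n-1-\ell$. The middle term then gives $q_{v-1}(\Phi_{v-1})\ge(\ell-v)\,q_v(\Phi_v)$. Finally, $\Phi_\ell$ is a strictly positive multiple of $\theta_{\ell+1}\cdots\theta_{n-1}$, so $q_\ell(\Phi_\ell)>0$. Hence $Q>0$. $\square$

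*Proof of Theorem 1.* Let $d>0$ lie outside $S(G)$. It suffices to find an induced subgraph $H$ with $d\notin W_{\mathbb F}(H)$. If $d$ is not an integer, then $d<n-1$, and by Lemmas 3 and 4 any connected induced subgraph on $\lceil d\rceil+1$ vertices will do.

Suppose that $d$ is an integer, so that $d\le n-2$ and $d\le n-u-1$. Call a graph *good* if it is connected and has at most one universal vertex. By the same lemmas, we need a good induced subgraph on $d+2$ vertices. If $u\ge2$, delete all but one of the universal vertices of $G$. In all cases we are left with a good graph $G'$ on at least $d+2\ge3$ vertices. It contains an induced path on three vertices, which is good. It remains to show that if $G'$ has a good proper induced subgraph $H$ on at least three vertices, then it has one with exactly one more vertex.

If $H$ has no universal vertex, add any outside vertex with a neighbour in $H$. If some outside vertex has both a neighbour and a non-neighbour in $H$, add it.

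In the remaining case $H$ has a universal vertex $b$, and each outside vertex is adjacent to all or none of $H$. Those of the first kind form a clique, since $H$ has two nonadjacent vertices and $G'$ has no induced 4-cycle. If there were none of the second kind, then $b$ and any outside vertex would both be universal in $G'$. So there are some, and by connectedness one of them, $w'$, is adjacent to a vertex $w$ of the first kind. Replace $b$ by $w$ and $w'$. The resulting subgraph has $w$ as its only universal vertex, so it is good. $\square$

## 4 A representation obtained through vertex elimination

Let $\mathcal T$ be the smallest class of graphs that contains all forests and is closed under disjoint unions and under the addition of a universal vertex.

**Theorem 2.** *For every connected chordal graph $G$,*
$$W_{\mathbb C}(G)=S(G),\qquad\{2d:d\in S(G)\}\subset W_{\mathbb R}(G)\subset S(G).$$
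*If moreover $G\in\mathcal T$, then $W_{\mathbb R}(G)=S(G)$.*

We work first over $\mathbb C$. A Gaussian integral expresses $x_{v|N_v}^{-d}$ as a p.d. function multiplied by $\det x_{N_v}$. This polynomial factor is not p.d., and it has to be absorbed by later vertices. We therefore look for a class of polynomials that is stable under elimination.

For a square matrix $g$, let $\Lambda(g)=\bigoplus_{j\ge0}\Lambda^j(g)$ be its action on the exterior algebra, and let $\rho_m(g)=\Lambda(g)^{\otimes m}$. The map $\rho_m$ is multiplicative, polynomial in the entries of $g$, and satisfies $\rho_m(g^*)=\rho_m(g)^*$. Define
$$\mathcal P_m(A)=\{x\mapsto\operatorname{tr}\big(B\rho_m(x_A)\big):B\succeq0\}.$$
For $A=\emptyset$ these are the nonnegative constants. Taking $B$ to be the projection on the top exterior power shows that $\det x_A\in\mathcal P_1(A)$. Tensor products show that $\mathcal P_m(A)\,\mathcal P_{m'}(A)\subset\mathcal P_{m+m'}(A)$. If $A\subset A'$, then $\Lambda(x_A)$ is a principal submatrix of $\Lambda(x_{A'})$, so $\mathcal P_m(A)\subset\mathcal P_m(A')$.

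**Lemma 5.** *Let $v\notin N$, $C=\{v\}\cup N$, $f\in\mathcal P_m(C)$ and $d>m+|N|$. For $z\in\mathbb C^N$ put $\xi_z=(1,z)\in\mathbb C^C$. There are $f_{\lambda,z}\in\mathcal P_{m+1}(N)$, depending continuously on $(\lambda,z)$, such that*
$$x_{v|N}^{-d}\,f(x)=\int_0^\infty\!\!\int_{\mathbb C^N}e^{-\lambda\,\xi_z^*x_C\xi_z}\,f_{\lambda,z}(x)\,dz\,d\lambda .$$

*Proof.* Write $c=|C|$, $\rho=\rho_m$ and $x=x_C$. We use a matrix-valued gamma integral of the kind studied in [17],
$$\Gamma=\int_{K\succ0}e^{-\operatorname{tr}K}(\det K)^{d-c}\rho(K^{-1})\,dK,$$
taken over Hermitian $c\times c$ matrices. By Jacobi's identity for complementary minors, $(\det K)^m\rho(K^{-1})$ is polynomial in $K$. The integral thus converges absolutely, as $d-c-m>-1$. The matrix $\Gamma$ is positive definite and commutes with $\rho(g)$ for unitary $g$. A holomorphic polynomial that vanishes on the unitary group is zero, so $\Gamma$ commutes with every $\rho(g)$. The substitution $K\mapsto x^{-1/2}Kx^{-1/2}$, of Jacobian $(\det x)^{-c}$, then gives

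$$\int_{K\succ0}e^{-\operatorname{tr}Kx}(\det K)^{d-c}\rho(K^{-1})\,dK=(\det x)^{-d}\,\Gamma^{1/2}\rho(x)\Gamma^{1/2}.\tag{4}$$

Now write $K=\lambda\xi_z\xi_z^*+(0\oplus K')$, with $\lambda>0$ and $K'\succ0$ indexed by $N$. Then $dK=\lambda^{2c-2}\,d\lambda\,dz\,dK'$ and $\det K=\lambda\det K'$, while
$$K^{-1}=t^*(1\oplus K'^{-1})\,t,\qquad t=\begin{pmatrix}\lambda^{-1/2}&0\\-z&I\end{pmatrix}.$$
The representation $g\mapsto\rho(1\oplus g)$ is an orthogonal sum of $2^m$ copies of $\rho_m$ in dimension $c-1$. So (4), with $(d-1,c-1)$ in place of $(d,c)$, evaluates the integral over $K'$:
$$\int_{K'\succ0}e^{-\operatorname{tr}K'x_N}(\det K')^{d-c}\rho(1\oplus K'^{-1})\,dK'=(\det x_N)^{1-d}\,\Gamma'^{1/2}\rho(1\oplus x_N)\Gamma'^{1/2},$$
for some $\Gamma'\succ0$. If $N=\emptyset$, there is nothing to integrate and $\Gamma'=I$. Insert this in (4), multiply by $(\det x_N)^d$, and put $R=\Gamma'^{1/2}\rho(t)\Gamma^{-1/2}$. We obtain
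$$x_{v|N}^{-d}\,\rho(x)=\iint e^{-\lambda\xi_z^*x\xi_z}\,\lambda^{d+c-2}\det x_N\;R^*\rho(1\oplus x_N)R\;dz\,d\lambda .$$
For $f=\operatorname{tr}(B\rho(x))$ we can therefore take
$$f_{\lambda,z}=\lambda^{d+c-2}\det x_N\cdot\operatorname{tr}\big(RBR^*\rho(1\oplus x_N)\big).$$
The trace belongs to $\mathcal P_m(N)$, as one sees by summing the $2^m$ diagonal blocks of $RBR^*\succeq0$. Hence $f_{\lambda,z}\in\mathcal P_{m+1}(N)$. $\square$

The isolated points of $S(G)$ come from a simpler construction, which is valid over both fields.

**Lemma 6.** *Let $G$ be obtained from a chordal graph $H$ on $r$ vertices by adding a nonempty set $U$ of universal vertices. Suppose that $d\in W_{\mathbb F}(H)$, a void condition if $r=0$, and that $d-r$ is a nonnegative integer or is at least $|U|-1$. Then $d\in W_{\mathbb F}(G)$.*

*Proof.* Let $y$ be the Schur complement of $x_U$ in $x$. Numbering $U$ last gives $D_G(x)=\det x_U\cdot D_H(y)$. For $a\in\mathbb F^r$,
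$$(\det x_U)^{-\delta}e^{-a^*ya}=\pi^{-\delta|U|}\int_{\mathbb F^U}e^{-(a,z)^*x(a,z)}\,dz$$
is a p.d. function of $x$. A positive semidefinite $r\times r$ matrix $K$ is a sum of $r$ matrices $aa^*$, so $(\det x_U)^{-\delta r}e^{-\operatorname{tr}Ky}$ is p.d. By Lemma 1 applied to $H$, so is $(\det x_U)^{-\delta r}D_H(y)^{-\delta d}$. The remaining factor $(\det x_U)^{-\delta(d-r)}$ is constant or is the Laplace transform of a possibly singular Wishart measure [5, Theorem 1.3]. $\square$

*Proof of Theorem 2.* The inclusions in $S(G)$ are Theorem 1. Let $\mathbb F=\mathbb C$ and $d>n-1$, and let $G$ be any chordal graph, connected or not. We prove the following by downward induction on $v=n+1,\dots,1$: if the $A_i\subset\{v,\dots,n\}$ are cliques, $f_i\in\mathcal P_{m_i}(A_i)$ and $\sum_im_i\le v-1$, then

$$\prod_{w\ge v}x_{w|N_w}^{-d}\ \prod_if_i(x)\quad\text{is p.d.}\tag{5}$$

For $v=n+1$ the function is a nonnegative constant. Let $v\le n$. Each $A_i$ containing $v$ lies in $\{v\}\cup N_v$, so the product $f$ of the corresponding $f_i$ belongs to $\mathcal P_m(\{v\}\cup N_v)$, where $m$ is the sum of their indices $m_i$. Since
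$$m+|N_v|\le(v-1)+(n-v)<d,$$
Lemma 5 applies to $x_{v|N_v}^{-d}f$. It writes the function in (5) as a positive mixture of p.d. exponentials multiplied by functions of the same form at stage $v+1$, the sum of the indices having increased by one. This completes the induction.

At $v=1$ we find that $D_G^{-d}$ is p.d., and the case $d=n-1$ follows by taking a limit. If $u\ge1$ and $d\ge n-u$ is a positive integer, apply this result to the graph $H$ obtained by deleting all universal vertices, and then use Lemma 6. Thus $W_{\mathbb C}(G)=S(G)$. Restricting $D_G^{-d}$ to real matrices shows that $2d\in W_{\mathbb R}(G)$ whenever $d\in S(G)$.

Finally, let $\mathbb F=\mathbb R$. For every graph in $\mathcal T$ on $n$ vertices, all positive $d\ge n-1$ are admissible. Indeed, this holds for trees by Proposition 1, and it is preserved by disjoint unions and, by Lemma 6, by the addition of one universal vertex. By induction on its construction, $\mathcal T$ is closed under deletion of vertices. The integers $d\ge n-u$ are therefore obtained from Lemma 6 as in the complex case. $\square$

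Over $\mathbb R$, elimination produces $(\det x_{N_v})^{1/2}$, which is not a polynomial, and Lemma 5 does not carry over. Whether $W_{\mathbb R}(G)=S(G)$ for every connected chordal graph is left open.

## 5 Examples

Consider a Markov chain of order $b\ge1$, in which distinct $i$ and $j$ are adjacent when $|i-j|\le b$. If $n\ge2b+1$ there is at most one universal vertex, so positive definiteness forces $\beta\ge(n-1)/2$ however small the cliques are. This bound is attained for every $b$ over $\mathbb C$, and for $b=1$ over $\mathbb R$. Likewise, a real tree model on $8\times8$ patches gives a p.d. kernel exactly when $\beta\ge31.5$, whichever tree is chosen.

These widths aggravate the diagonal dominance discussed in [1]. Compare a centered set with a dilated copy whose covariance is multiplied by a fixed $\lambda\ne1$. Then
$$k_\beta=\Big(\frac{2\sqrt\lambda}{1+\lambda}\Big)^{2\beta\delta n}.$$
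The full model allows $\beta=1/2$, for which this value is $e^{-\Theta(n)}$. On a connected chordal graph with at most one universal vertex, every admissible width makes it at most $e^{-cn(n-1)}$, where $c>0$ depends only on $\lambda$ and the field.

For the smallest widths our results give a complete answer over both fields. The value $\beta=1/2$ is admissible for a chordal graph exactly when each connected component is complete. The value $\beta=1$ is admissible exactly when each component is a complete graph or a complete graph with one edge removed. Indeed, these are the connected graphs with $1\in S(G)$ and $2\in S(G)$ respectively, and they all belong to $\mathcal T$. By Lemma 1, the second statement determines the decomposable models for which Bach's clique–separator kernel $k^Q_{\mathcal B,0}$ [6] is p.d. on all nonsingular covariance matrices.
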